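# The Price of Uniform Stability for Approximate Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to shorten the training of a support vector machine (SVM) is to replace each class by $k$ weighted representatives. We ask whether the result can keep the $O(1/n)$ uniform stability of the exact SVM on $n$ data. Take the linear kernel on the unit ball in dimension $d$, a regularization coefficient $\lambda\le 1/50$, and $n\ge1/\lambda$. Consider any deterministic rule that treats the classes separately and places representatives in the convex hull of their class. We prove, for every $\gamma>0$, that if the approximate SVM is always within a small constant $\varepsilon(\gamma)$ of the exact one and $d\ge C(\gamma)k$, then its stability is $\Omega(k^{-1-\gamma})$, however large $n$ is. The condition on $d$ is tight up to a factor depending on $\lambda$ and the accuracy. A random seed removes the obstruction. The centers of the cells cut out by $O(1/\varepsilon^2)$ random hyperplanes preserve the hinge risk on a fixed ball to within $\varepsilon$ with high probability, and their risk is $O(1/n)$-stable for every seed. For large $n$ and $d$, the resulting number $2^{\Theta(1/\varepsilon^2)}$ of representatives is necessary among rules that stay in the convex hull.

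**Keyword:** Support Vector Machines, Data Reduction, Algorithmic Stability, Borsuk–Ulam Theorem

## 1 Introduction

Training an SVM on a large dataset is expensive, and there are two standard responses. The first is to build a faster solver for the original problem [16, 20]. Its output, the *exact SVM*, is uniformly stable: for feature vectors in the unit ball, replacing one of $n$ training data changes each prediction by at most $1/(\lambda n)$ [6]. This property yields generalization bounds, and it fixes the amount of noise added in private training [11].

The second response is to shrink the dataset. Each class is replaced by a few weighted representatives, obtained by clustering [4, 25], squashing [19] or coreset sampling [1, 22], and an *approximate SVM* is trained on them. Cao and Boley [8] asked whether such an SVM inherits the guarantees of the exact one. They stated that cluster centers preserve the stability $1/(\lambda n)$ for every way of forming the clusters, and suggested that a well chosen clustering algorithm would be more stable still.

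We study this question for all rules whose representatives lie in the convex hull of their class. These include cluster centers, soft cluster centers and weighted subsets. The lower bounds below concern the hinge loss and the linear kernel on the unit ball in dimension $d$.

The main result is that a deterministic rule cannot be small, accurate and stable at once. Fix $\gamma>0$, $\lambda\le1/50$ and $n\ge1/\lambda$. Suppose the rule treats each class separately, uses $k\le c(\gamma)d$ representatives, and always returns an SVM within a small constant $\varepsilon(\gamma)$ of the exact one. Then its stability is $\Omega(k^{-1-\gamma})$ (Theorem 3.2). For fixed $\lambda$ and high dimension, stability $O(1/n)$ therefore requires $\Omega(n^{1/(1+\gamma)})$ representatives. This refutes the stability statement of [8], and no such choice of clustering algorithm can restore it. For a mean-square version of stability, we show that simply keeping the first $k$ points of an i.i.d. sample is optimal up to a factor $O(k^\gamma)$ (Theorem 3.1).

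We then identify two ways around this barrier (Theorem 3.3). One is to use $O(d)$ representatives, with a constant depending on the accuracy. The other is to draw the partition at random before seeing the data. In any dimension, $2^{O(1/\varepsilon^2)}$ cluster centers then give accuracy $\varepsilon$ with high probability, and a reduced risk that is $O(1/n)$-stable for every seed. This number is optimal for large $n$ and $d$ (Theorem 3.4). In both cases the classifier has stability $O(1/\sqrt n)$, or $O(1/n)$ if the hinge loss is smoothed.

Section 2 defines reductions and the randomized algorithm. Section 3 proves the bounds, section 4 discusses their scope and related work, and section 5 concludes. Standard tools are collected in the Appendix.

## 2 Approximate Support Vector Machines

Let $\mathbb H$ be a separable real Hilbert space of dimension $d\le\infty$, with unit ball $\mathbb B$. A datum $(\mathbf x,y)\in\mathbb B\times\{1,-1\}$ enters the SVM through the vector $\mathbf z=y\mathbf x$. For a probability measure $\nu$ on $\mathbb B$, the hinge risk is

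$$G_\nu(\mathbf w)=\int(1-\langle\mathbf w,\mathbf z\rangle)_+\,d\nu(\mathbf z).$$

This function is convex and 1-Lipschitz, and $G_\nu(0)=1$. For a sequence $S=(\mathbf z_1,\dots,\mathbf z_n)$, let $P_S$ be its empirical measure and put $F_S=G_{P_S}$.

Let $S_+$ and $S_-$ list the vectors $\mathbf z$ of the two classes of a dataset $\mathcal D$, with lengths $n_++n_-=n$. The exact SVM $\mathbf w^*$ minimizes

$$R(\mathbf w)=\frac{n_+}{n}F_{S_+}(\mathbf w)+\frac{n_-}{n}F_{S_-}(\mathbf w)+\lambda\|\mathbf w\|^2. \tag{2.1}$$

As in [6, 8], there is no bias term.

**DEFINITION 2.1.** *A $k$-reduction is a deterministic map that assigns to each finite sequence $S$ in $\mathbb B$ a probability measure $\nu_S$ with at most $k$ atoms, all in the convex hull of $S$. Its reduced risk is $G_S=G_{\nu_S}$.*

A *class-wise algorithm* applies a $k$-reduction to each class. It returns the minimizer $\widetilde{\mathbf w}$ of (2.1) with $F_{S_\pm}$ replaced by $G_{S_\pm}$. The reduction may depend on $\lambda$, on the label and on the class sizes, and its running time is unrestricted.

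Algorithm 1 is class-wise, with $k=2^t$, once its seed is fixed. It uses the unit vector $\widehat{\mathbf z}=(\mathbf z,\sqrt{1-\|\mathbf z\|^2})\in\mathbb H\oplus\mathbb R$. For a standard Gaussian vector $\mathbf g$ on that space, put $b_{\mathbf g}(\mathbf z)=1$ if $\langle\mathbf g,\widehat{\mathbf z}\rangle>0$, and $b_{\mathbf g}(\mathbf z)=-1$ otherwise.

---

**Algorithm 1** Algorithm $\mathcal A_{\rm hash}$

**Require:** A dataset $\mathcal D$, a number $t$ of hyperplanes, a coefficient $\lambda$.

1. Independently of $\mathcal D$, draw the seed $\mathbf g_1,\dots,\mathbf g_t$, and set $h(\mathbf z)=(b_{\mathbf g_1}(\mathbf z),\dots,b_{\mathbf g_t}(\mathbf z))$.
2. Split each class into clusters according to the value of $h$.
3. Replace each cluster by its mean, weighted by its size.
4. **return** the SVM trained on these weighted means.

---

**Remark 2.1.** When $d=\infty$, we read $\langle\mathbf g,\cdot\rangle$ as a jointly measurable version of the Gaussian process whose covariance is the inner product. Only its values on the data are needed, and their covariances can be computed from a kernel. Our upper bounds therefore apply to any kernel with $K(\mathbf x,\mathbf x)\le1$ and a separable feature space. ■

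## 3 Stability of Approximate SVM

### 3.1 Algorithmic Stability

We measure stability both for the classifier and for the reduced risk. For functions of $\mathbf w$, write $\|f\|_\infty=\sup_{\|\mathbf w\|\le3}|f(\mathbf w)|$.

**DEFINITION 3.1.** *The uniform stability $\eta_n$ of an algorithm is the supremum of $\|\widetilde{\mathbf w}-\widetilde{\mathbf w}^i\|$ over pairs of datasets of size $n$ that differ in one datum. The risk stability $\beta_n$ of a reduction is the supremum of $\|G_S-G_{S^i}\|_\infty$ over pairs of sequences of length $n$ that differ in one entry.*

Since $\|\widetilde{\mathbf w}-\widetilde{\mathbf w}^i\|$ is the largest change of a prediction on $\mathbb B$, $\eta_n$ is the replacement stability used in [8]. The next lemma links the two notions. It says that, by varying the second class, one can read off the risk of the first class from the classifier.

**LEMMA 3.1.** *Let $0<\lambda\le1/50$ and $\lambda\le p\le2\lambda$. For $\mathbf q\in\mathbb B$, let $\mathbf w(\nu,\mathbf q)$ minimize*

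$$pG_\nu(\mathbf w)+(1-p)(1-\langle\mathbf w,\mathbf q\rangle)_++\lambda\|\mathbf w\|^2 .$$

*If $\|\mathbf w(\nu,\mathbf q)-\mathbf w(\nu',\mathbf q)\|\le\delta$ for all $\mathbf q\in\mathbb B$, then $\|G_\nu-G_{\nu'}\|_\infty\le16\delta$.*

*Proof.* Let $J_\nu=pG_\nu+\lambda\|\cdot\|^2$. This function is strongly convex, so its convex conjugate $J_\nu^*$ is differentiable, and $\mathbf v=\nabla J_\nu^*(\mathbf a)$ minimizes $J_\nu-\langle\mathbf a,\cdot\rangle$.

Suppose $\|\mathbf a\|\le8\lambda$. The optimality condition gives $2\lambda\|\mathbf v\|\le\|\mathbf a\|+p$, so $\|\mathbf v\|\le5$. The vector $\mathbf q=\mathbf a/(1-p)$ has norm at most $1/6$, so $\langle\mathbf v,\mathbf q\rangle<1$. Near $\mathbf v$, the objective in the lemma therefore equals $J_\nu-\langle\mathbf a,\cdot\rangle$ plus a constant. By convexity, $\mathbf v=\mathbf w(\nu,\mathbf q)$. The same holds for $\nu'$.

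Integrating the gradients along a ray from $0$ gives

$$|J_\nu^*(\mathbf a)-J_{\nu'}^*(\mathbf a)-c_0|\le8\lambda\delta\qquad(\|\mathbf a\|\le 8\lambda),$$

where $c_0=J_\nu^*(0)-J_{\nu'}^*(0)$.

If $\|\mathbf w\|\le3$, every subgradient of $J_\nu$ at $\mathbf w$ has norm at most $8\lambda$. Hence $J_\nu(\mathbf w)=\max_{\|\mathbf a\|\le8\lambda}(\langle\mathbf a,\mathbf w\rangle-J_\nu^*(\mathbf a))$, and likewise for $\nu'$. It follows that $|J_\nu(\mathbf w)-J_{\nu'}(\mathbf w)+c_0|\le8\lambda\delta$. Taking $\mathbf w=0$ shows $|c_0|\le8\lambda\delta$. Thus $p\|G_\nu-G_{\nu'}\|_\infty\le16\lambda\delta$, and $p\ge\lambda$ finishes the proof. ■

### 3.2 Analysis of Deterministic Reductions

We construct a family of random datasets, each lying near a torus. Topology provides one member for which the *expected* output of the reduction is spread evenly around the torus. An individual accurate output has only $k$ atoms, so it is far from this expectation. The output must therefore fluctuate, which stability forbids.

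Fix a $k$-reduction, a length $n$ and an integer $m\ge1$. Set

$$r=\frac1{\sqrt{2m}},\qquad \varepsilon=\frac1{72m^{3/2}},\qquad M=\lceil2(16k)^{1/m}\rceil,\qquad N=(2M)^m .$$

Then $M\le3(16k)^{1/m}$ and $N\le16\cdot6^mk$. Assume $d\ge1+2m(N+1)$, and identify a subspace of $\mathbb H$ with $\mathbb R\mathbf e_0\oplus(\mathbb C^{N+1})^m$.

Let $\Sigma$ be the set of tuples $\mathbf u=(\mathbf u_1,\dots,\mathbf u_m)$ of unit vectors in $\mathbb C^{N+1}$. The torus $\mathbb T^m$ acts on $\Sigma$ by multiplying each $\mathbf u_j$ by a complex unit. The quotient is the compact manifold $(\mathbb{CP}^N)^m$, of dimension $2mN$.

For $\mathbf z\in\mathbb H$ with complex blocks $\mathbf z^{(1)},\dots,\mathbf z^{(m)}$, define

$$\Pi_{\mathbf u}\mathbf z=\big(\langle\mathbf z^{(j)},\mathbf u_j\rangle_{\mathbb C}\big)_{j\le m}\in\mathbb C^m .$$

Let $\nu_S^{\mathbf u}$ be the image of $\nu_S$ under $\Pi_{\mathbf u}$. We write $v\cdot\zeta$ for the real inner product on $\mathbb C^m$.

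**The datasets.** By Property II in the Appendix, there are finitely many points $\mathbf u^l\in\Sigma$ and a continuous, $\mathbb T^m$-invariant partition of unity $(\alpha_l)$ on $\Sigma$ with two properties:

- at most $2mN+1$ of the $\alpha_l$ are nonzero at any point;
- $\alpha_l(\mathbf u)>0$ implies $|\langle\mathbf u^l_j,\mathbf u_j\rangle_{\mathbb C}|\ge1-\frac1{16m}$ for all $j$.

Put $\mathbf x_l=\mathbf e_0/\sqrt2+r\mathbf u^l$, which is a unit vector. For each $\mathbf u$, divide $[0,1]$ into consecutive intervals of lengths $\alpha_l(\mathbf u)$, in a fixed order of the indices. Let $Q_{\mathbf u}$ take the value $\mathbf x_l$ on interval $l$. With $U_1,\dots,U_n$ independent and uniform on $[0,1]$, consider two laws for $S$:

$$\text{i.i.d.: }\ \mathbf z_i=Q_{\mathbf u}(U_i);\qquad\qquad\text{stratified: }\ \mathbf z_i=Q_{\mathbf u}\Big(\frac{i-U_i}{n}\Big).$$

Under either law the entries are independent. The law of $S$ lives on a fixed finite set, is continuous in $\mathbf u$, and depends only on the orbit of $\mathbf u$. Under the stratified law, all but at most $2mN$ entries are almost surely constant, because $Q_{\mathbf u}$ has at most $2mN$ jumps. The next three lemmas hold for either law.

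By the convex hull condition, every atom $\mathbf z$ of $\nu_S$ satisfies $\langle\mathbf z,\mathbf e_0\rangle=1/\sqrt2$ and $|(\Pi_{\mathbf u}\mathbf z)_j|\le r$. For a unit vector $v\in\mathbb C^m$ and $b\in[-1,1]$, put

$$\mathbf w_{v,b}=\sqrt2(1-b)\mathbf e_0+(v_1\mathbf u_1,\dots,v_m\mathbf u_m).$$

Then $\|\mathbf w_{v,b}\|\le3$, and

$$G_S(\mathbf w_{v,b})=\int(b-v\cdot\zeta)_+\,d\nu_S^{\mathbf u}(\zeta). \tag{3.2}$$

The same identity holds for $F_S$ and the image of $P_S$.

Call $\xi\in\mathbb C^m$ *good* if $|\xi_j|\ge r/2$ for all $j$. Put $\rho=r/(4M)$.

**LEMMA 3.2.** *There is a $\mathbf u\in\Sigma$ such that the measure $\mu=\mathbb E\,\nu_S^{\mathbf u}$, with $S$ drawn from the law at $\mathbf u$, gives mass at most $1/(16k)$ to every ball of radius $\rho$ with a good center.*

*Proof.* Let $\omega(\zeta)=\prod_j\min(1,4|\zeta_j|/r)$. For $a\in\mathbb Z^m$, define

$$\psi_a(\zeta)=\omega(\zeta)\prod_j(\zeta_j/|\zeta_j|)^{a_j},\qquad\Psi_a(\mathbf u)=\mathbb E\int\psi_a\,d\nu_S^{\mathbf u},$$

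with $\psi_a=0$ where $\omega=0$. The function $\psi_a$ is continuous and the expectation is a fixed finite sum, so $\Psi_a$ is continuous. No regularity of the reduction is needed for this.

Replacing $\mathbf u$ by $\vartheta\mathbf u$, with $\vartheta\in\mathbb T^m$, leaves the law of $S$ unchanged and multiplies $(\Pi_{\mathbf u}\mathbf z)_j$ by $\vartheta_j^{-1}$. Hence $\Psi_a(\vartheta\mathbf u)=\vartheta^{-a}\Psi_a(\mathbf u)$. There are fewer than $N$ vectors $a$ with $0<\max_j|a_j|<M$. By Property I, the corresponding functions $\Psi_a$ have a common zero $\mathbf u$.

Consider the Fejér kernel

$$\Phi(\theta)=\prod_{j=1}^m\frac1M\Big|\sum_{p=0}^{M-1}e^{\mathrm ip\theta_j}\Big|^2 .$$

It is nonnegative and has constant term 1. Its other frequencies $a$ satisfy $0<\max_j|a_j|<M$. So for every good $\xi$,

$$\int\omega(\zeta)\,\Phi(\arg\zeta-\arg\xi)\,d\mu(\zeta)=\int\omega\,d\mu\le1 .$$

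If $\|\zeta-\xi\|\le\rho$, then $\omega(\zeta)=1$. Moreover, each angle $\theta_j$ between $\zeta_j$ and $\xi_j$ is at most $\arcsin\frac1{2M}\le\frac1M$ in absolute value. Each sum in $\Phi$ then has modulus at least $M\cos\frac12$, so $\Phi\ge(M/2)^m\ge16k$ on the ball. ■

Fix this $\mathbf u$ and $\mu$. Let $\tau^2=2\ln(16k)/\rho^2=64mM^2\ln(16k)$. For signed measures on $\mathbb C^m$, use the Gaussian inner product

$$\langle\nu,\nu'\rangle_\tau=\iint e^{-\tau^2\|\xi-\zeta\|^2/2}\,d\nu(\xi)\,d\nu'(\zeta).$$

**LEMMA 3.3.** *If $S$ has positive probability under the law at $\mathbf u$ and $\|G_S-F_S\|_\infty\le\varepsilon$, then $\|\nu_S^{\mathbf u}-\mu\|_\tau^2\ge1/(8k)$.*

*Proof.* Write $\nu=\nu_S^{\mathbf u}$. The average of $(-v\cdot\zeta)_+$ over unit vectors $v$ in the $j$-th complex coordinate is $|\zeta_j|/\pi$. Every entry of $S$ has $|(\Pi_{\mathbf u}\mathbf z_i)_j|\ge r(1-\frac1{16m})$. So (3.2) with $b=0$ gives

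$$\int|\zeta_j|\,d\nu\ \ge\ r\Big(1-\frac1{16m}\Big)-\pi\varepsilon\ \ge\ r\Big(1-\frac1{8m}\Big).$$

Since $|\zeta_j|\le r$ on the support of $\nu$, Markov's inequality applied to $r-|\zeta_j|$ gives $\nu(|\zeta_j|<r/2)\le1/(4m)$. Thus the restriction $\nu^\circ$ of $\nu$ to good points has mass $g\ge1/2$.

The Gaussian kernel is nonnegative and equals 1 on the diagonal, and $\nu^\circ$ has at most $k$ atoms. Therefore

$$\langle\nu,\nu^\circ\rangle_\tau\ge\|\nu^\circ\|_\tau^2\ge\frac{g^2}k\ge\frac g{2k}.$$

At distances above $\rho$ the kernel is at most $1/(16k)$. Together with Lemma 3.2, this gives

$$\langle\mu,\nu^\circ\rangle_\tau\le\frac g{8k}\le\frac14\|\nu^\circ\|_\tau^2 .$$

By Cauchy–Schwarz, $\|\nu-\mu\|_\tau\ge\frac34\|\nu^\circ\|_\tau$. Finally, $\frac9{16}\cdot\frac1{4k}\ge\frac1{8k}$. ■

For a random $S$, let $S^i$ be obtained by replacing $\mathbf z_i$ with an independent copy, and put

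$$V=\sum_{i=1}^n\mathbb E\,\|G_S-G_{S^i}\|_\infty^2 .$$

**LEMMA 3.4.** $\mathbb E\|\nu_S^{\mathbf u}-\mu\|_\tau^2\le34\,m^2\tau^4\,V$.

*Proof.* For $f\in\mathbb C^m$, put $X_f(S)=\int e^{\mathrm if\cdot\zeta}d\nu_S^{\mathbf u}(\zeta)$. If $f$ is Gaussian with covariance $\tau^2I_{2m}$, then

$$\mathbb E\|\nu_S^{\mathbf u}-\mu\|_\tau^2=\mathbb E_f\,\mathbb E_S|X_f(S)-\mathbb E_SX_f(S)|^2 .$$

For a twice continuously differentiable $\varphi$ and $x\in[-1,1]$, Taylor's formula reads

$$\varphi(x)=\varphi(1)-\varphi'(1)(1-x)_++\int_{-1}^1\varphi''(b)(b-x)_+\,db .$$

Apply it to $\varphi(x)=e^{\mathrm i\|f\|x}$ at $x=v\cdot\zeta$, where $v=f/\|f\|$. By (3.2),

$$|X_f(S)-X_f(S^i)|\le(\|f\|+2\|f\|^2)\,\|G_S-G_{S^i}\|_\infty .$$

Since $\tau\ge1$, we have $\mathbb E_f(\|f\|+2\|f\|^2)^2\le4m\tau^2+64m^2\tau^4\le68m^2\tau^4$. Now apply the Efron–Stein inequality (Property III) for each $f$. ■

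These three lemmas give the lower bound for the reduced risk.

**THEOREM 3.1.** *For every $\gamma>0$ there are $\varepsilon,c>0$ such that the following hold for every $n\ge1$ and every $k$-reduction with $k\le cd$.*

*(a) If $\|G_S-F_S\|_\infty\le\varepsilon$ for all $S$ of length $n$, then $\beta_n\ge c\,k^{-1-\gamma}$.*

*(b) Suppose only that, for every finitely supported distribution $P$ on $\mathbb B$, this accuracy holds with probability at least $1/2$ over $S\sim P^n$. Then $V\ge c\,k^{-1-\gamma}$ for some such $P$.*

*Proof.* Fix an integer $m>4/\gamma$, and take $\varepsilon$ as above. Since $N\le16\cdot6^mk$, the assumption on $d$ holds when $k\le cd$ and $c$ is small enough.

Use the stratified law for (a) and the i.i.d. law for (b). In both cases Lemma 3.3 applies with probability at least $1/2$. By Lemma 3.4,

$$V\ge\frac1{544\,m^2\tau^4k}\ge\frac{c_m}{k^{1+4/m}\ln^2(16k)}\ge c'\,k^{-1-\gamma},$$

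where $c_m,c'>0$ depend only on $\gamma$. This proves (b).

Under the stratified law, at most $2mN$ terms of $V$ are nonzero. Hence $V\le2mN\beta_n^2\le32m\,6^mk\,\beta_n^2$, and (a) follows after decreasing $c$. ■

**Remark 3.1.** Part (b) is sharp up to a factor $O(k^\gamma)$. For $n\ge k$, let $\nu_S$ be uniform on the first $k$ entries of $S$. Then $V\le16/k$, because the losses lie in $[0,4]$. Property IV gives $\mathbb E\|G_S-F_S\|_\infty\le24/\sqrt k$, so the hypothesis of (b) holds once $k\ge(48/\varepsilon)^2$. ■

With Lemma 3.1 we obtain the main result, which concerns the classifier alone.

**THEOREM 3.2.** *Let $\gamma>0$, and let $\varepsilon,c$ be as in Theorem 3.1. Let $0<\lambda\le1/50$, $n\ge1/\lambda$ and $k\le cd$. If a deterministic class-wise algorithm with $k$ representatives per class satisfies $\|\widetilde{\mathbf w}-\mathbf w^*\|\le\varepsilon/16$ on every dataset of size $n$, then*

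$$\eta_n\ge\frac c{16}\,k^{-1-\gamma}.$$

*Proof.* Let $n_+=\lceil\lambda n\rceil$, so that $p=n_+/n\in[\lambda,2\lambda]$. Take any sequence $S$ of length $n_+$ as the positive class. Let all the negative data have the same vector $\mathbf z=\mathbf q$. Their convex hull is $\{\mathbf q\}$, so

$$\mathbf w^*=\mathbf w(P_S,\mathbf q),\qquad\widetilde{\mathbf w}=\mathbf w(\nu_S,\mathbf q),$$

and $\nu_S$ does not depend on $\mathbf q$. Lemma 3.1 applied to $P_S$ and $\nu_S$ gives $\|G_S-F_S\|_\infty\le\varepsilon$. Applied to $\nu_S$ and $\nu_{S^i}$, it gives $\beta_{n_+}\le16\eta_n$. Now use Theorem 3.1(a). ■

By strong convexity, the accuracy hypothesis holds whenever $R(\widetilde{\mathbf w})\le R(\mathbf w^*)+\lambda(\varepsilon/16)^2$.

### 3.3 Analysis of Algorithm $\mathcal A_{\rm hash}$

We first show that the cluster means of $\mathcal A_{\rm hash}$ lose little in every direction, whatever the distribution of the data. We use the classical identity

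$$A_{\mathbf v}(\mathbf z):=\tfrac2\pi\arcsin\langle\mathbf v,\mathbf z\rangle=\mathbb E_{\mathbf g}[b_{\mathbf g}(\mathbf z)b_{\mathbf g}(\mathbf v)]\qquad(\|\mathbf v\|=1,\ \mathbf z\in\mathbb B). \tag{3.3}$$

**LEMMA 3.5.** *Let $Z$ have any law $P$ on $\mathbb B$. For a fixed seed, put $\overline Z=\mathbb E[Z\mid h(Z)]$ and*

$$\Gamma=\sup_{\|\mathbf v\|=1}\big(\mathbb E\langle\mathbf v,Z-\overline Z\rangle^2\big)^{1/2}.$$

*Over the seed, $\mathbb E\,\Gamma\le\pi/\sqrt t$. With probability at least $1-\delta$, $\Gamma\le(\pi+2\sqrt{\ln(1/\delta)})/\sqrt t$.*

*Proof.* Regard each $b_{\mathbf g}$ as a unit vector of $L^2(P)$. With $\varphi$ ranging over the unit ball of $L^2(P)$, put

$$\Delta=\sup_\varphi\Big(\mathbb E_{\mathbf g}|\langle\varphi,b_{\mathbf g}\rangle|-\frac1t\sum_{l=1}^t|\langle\varphi,b_{\mathbf g_l}\rangle|\Big).$$

Property IV gives $\mathbb E\Delta\le2/\sqrt t$. Changing one $\mathbf g_l$ changes $\Delta$ by at most $1/t$. So by Property III, $\Delta\le2/\sqrt t+\sqrt{\ln(1/\delta)/(2t)}$ with probability at least $1-\delta$.

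If $\varphi$ is orthogonal to all the $b_{\mathbf g_l}$, then (3.3) gives $\langle\varphi,A_{\mathbf v}\rangle\le\mathbb E_{\mathbf g}|\langle\varphi,b_{\mathbf g}\rangle|\le\Delta$. Hence some $f$ in the span of the $b_{\mathbf g_l}$ lies within $\Delta$ of $A_{\mathbf v}$.

The function $\sin(\pi f/2)$ depends only on $h$. Its distance from $\sin(\pi A_{\mathbf v}/2)=\langle\mathbf v,\cdot\rangle$ is at most $\pi\Delta/2$. Conditional expectation is the best $L^2$ approximation by a function of $h$, so $\Gamma\le\pi\Delta/2$. ■

For $s>0$, define the smoothed hinge loss $\ell_s(x)=\frac1s\int_0^s(1-b-x)_+\,db$. It is convex and nonnegative, and it lies between $(1-x)_+-s/2$ and $(1-x)_+$. Its derivative is bounded by 1 and is $(1/s)$-Lipschitz.

**LEMMA 3.6.** *Consider the reduction to cluster means for a fixed finite partition of $\mathbb B$, or the average of the measures given by several such reductions. Then $\beta_n\le8/n$. With $B=\lambda^{-1/2}$, the corresponding class-wise algorithm satisfies*

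$$\eta_n\le\sqrt{\frac{2(1+B)}{\lambda n}}\ \ \text{for the hinge loss},\qquad\eta_n\le\frac{1+2B/s}{\lambda n}\ \ \text{for the loss }\ell_s .$$

*Proof.* The estimates on risks and gradients below are preserved by averaging, so consider one partition. Let a cluster $C$ have size $n_C$, sum $\mathbf s_C$ and mean $\mathbf m_C$.

The cluster contributes $(n_C-\langle\mathbf w,\mathbf s_C\rangle)_+$ to $n$ times the reduced risk. Inserting or deleting one vector changes this by at most $1+\|\mathbf w\|$. A replacement is one deletion and one insertion, so $\beta_n\le8/n$.

For either loss, comparison with $\mathbf w=0$ shows that the minimizers have norm at most $B$. For the hinge loss, add the strong convexity inequalities of the two objectives. This gives $2\lambda\|\widetilde{\mathbf w}-\widetilde{\mathbf w}^i\|^2\le4(1+B)/n$.

For $\ell_s$, the cluster contributes $\ell_s'(\langle\mathbf w,\mathbf m_C\rangle)\mathbf s_C$ to $n$ times the gradient. Inserting a vector moves $\mathbf m_C$ by at most $2/(n_C+1)$, and $\|\mathbf s_C\|\le n_C$. So for $\|\mathbf w\|\le B$ the contribution changes by at most $1+2B/s$. This also covers an empty cluster, and deletion is the reverse operation. Strong convexity then gives $2\lambda\|\widetilde{\mathbf w}-\widetilde{\mathbf w}^i\|\le2(1+2B/s)/n$. ■

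**THEOREM 3.3.** *Let $t\ge1$.*

*(a) In any dimension, the $2^t$-reduction of $\mathcal A_{\rm hash}$ satisfies the bounds of Lemma 3.6 for every seed. For each $S$, with probability at least $1-\delta$ over the seed,*

$$0\le F_S(\mathbf w)-G_S(\mathbf w)\le\frac{\pi+2\sqrt{\ln(1/\delta)}}{\sqrt t}\,\|\mathbf w\|\qquad\text{for all }\mathbf w .$$

*(b) If $d<\infty$, there is a deterministic $k$-reduction with $k=(d+1)t^22^t$ that satisfies the bounds of Lemma 3.6 and*

$$0\le F_S(\mathbf w)-G_S(\mathbf w)\le\frac{32}{\sqrt t}\,\|\mathbf w\|\qquad\text{for all }S\text{ and }\mathbf w .$$

*Proof.* Let $Z\sim P_S$. For any partition, Jensen's inequality and the Lipschitz property of the loss give

$$0\le F_S(\mathbf w)-G_S(\mathbf w)\le\mathbb E|\langle\mathbf w,Z-\overline Z\rangle| . \tag{3.4}$$

Part (a) now follows from Lemmas 3.5 and 3.6.

For (b), draw $T=(d+1)t^2$ independent seeds and average their reductions. For seed $j$, put

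$$f^j_{\mathbf v}(\mathbf z)=\frac1t\sum_{l=1}^tb_{\mathbf g_{jl}}(\mathbf z)b_{\mathbf g_{jl}}(\mathbf v).$$

By (3.3), $\mathbb E|A_{\mathbf v}(\mathbf z)-f^j_{\mathbf v}(\mathbf z)|\le1/\sqrt t$ for each $\mathbf z$ and unit $\mathbf v$.

By Sauer's lemma, the $Tt$ hyperplanes in $\mathbb R^{d+1}$ produce at most $(et^3)^{d+1}$ sign patterns. So the vector $(f^j_{\mathbf v}(\mathbf z))_{j\le T}\in[-1,1]^T$ takes at most $(et^3)^{2(d+1)}\le e^{6(d+1)t}$ values as $\mathbf z$ and $\mathbf v$ vary. Apply symmetrization, contraction and the finite class bound of Property IV, treating the scalar $A_{\mathbf v}(\mathbf z)\in[-1,1]$ separately. This gives

$$\mathbb E\sup_{\mathbf z,\mathbf v}\frac1T\sum_{j=1}^T|A_{\mathbf v}(\mathbf z)-f^j_{\mathbf v}(\mathbf z)|\le\frac1{\sqrt t}+\frac2{\sqrt T}+2\sqrt{\frac{12}t}\le\frac{10}{\sqrt t}.$$

Fix seeds for which the supremum is at most $10/\sqrt t$.

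In $L^1$, the error of conditional expectation is at most twice that of any other function of $h$. For seed $j$, comparison with $\sin(\pi f^j_{\mathbf v}/2)$ gives

$$\mathbb E|\langle\mathbf v,Z-\overline Z\rangle|\le\pi\,\mathbb E|A_{\mathbf v}(Z)-f^j_{\mathbf v}(Z)| .$$

Average over $j$, and use (3.4) and $10\pi\le32$. Lemma 3.6 supplies the stability. ■

If both classes satisfy $0\le F_S-G_S\le\alpha\|\mathbf w\|$, then $R(\widetilde{\mathbf w})\le R(\mathbf w^*)+\alpha B$. Training with $\ell_s$ adds at most $s/2$ to this bound.

The exponential size in (a) cannot be avoided. The next theorem uses a single dataset, so it also applies to every randomized reduction that is stable for all seeds and accurate on each dataset with positive probability.

**THEOREM 3.4.** *Let $m\ge1$, let $n$ be a multiple of $2^m$, and let $d\ge n+m+1$. There is an $S$ of length $n$ such that every $k$-reduction with $\beta_n\le L/n$ and $\|G_S-F_S\|_\infty<1/(4\sqrt m)$ has $kL>e^{m/8}$.*

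*Proof.* Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_m,\mathbf e'_1,\dots,\mathbf e'_n$. Let $\sigma_1,\dots,\sigma_n$ list each element of $\{1,-1\}^m$ equally often, and put

$$\mathbf z_i=\frac{\mathbf e_0}{\sqrt2}+\frac1{2\sqrt m}\sum_{l=1}^m\sigma_{il}\mathbf e_l+\frac{\mathbf e'_i}2 .$$

Write the atoms of $\nu_S$ as convex combinations $\sum_iq_{ji}\mathbf z_i$, with weights $p_j>0$.

Form $S^i$ by removing the $\mathbf e'_i$ component of $\mathbf z_i$. Then $G_{S^i}(2\mathbf e'_i)=1$, while $G_S(2\mathbf e'_i)=1-\sum_jp_jq_{ji}$. Stability therefore gives $q_{ji}\le L/(np_j)$.

Let $\overline\sigma_j=\sum_iq_{ji}\sigma_i$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,

$$e^{\|\overline\sigma_j\|^2}\le\sum_iq_{ji}e^{\langle\overline\sigma_j,\sigma_i\rangle}\le\frac L{p_j}\,e^{\|\overline\sigma_j\|^2/2}.$$

The entropy of $(p_j)$ is at most $\ln k$, so $\sum_jp_j\|\overline\sigma_j\|^2\le2\ln(kL)$.

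Now average over the $2m$ vectors $\mathbf w=\sqrt2\,\mathbf e_0\pm2\mathbf e_l$, all of norm less than 3. The average of $F_S$ is $1/(2\sqrt m)$. The average of $G_S$ is

$$\frac1{2\sqrt m}\sum_jp_j\,\frac1m\sum_l|\overline\sigma_{jl}|\le\frac1{2\sqrt m}\sqrt{\frac{2\ln(kL)}m}.$$

The accuracy hypothesis forces the last square root to exceed $1/2$. ■

## 4 Discussions

Fix a small accuracy $\varepsilon$ for the reduced risk, and let $d=\infty$ and $n\to\infty$. The results separate three regimes.

| Requirement | Number of representatives |
|---|---|
| No stability | $O(1/\varepsilon^2)$ suffice, by sampling |
| $\beta_n=O(1/n)$ for every seed, accurate with high probability | $2^{\Theta(1/\varepsilon^2)}$ |
| $\beta_n=O(1/n)$, deterministic, $\varepsilon\le\varepsilon(\gamma)$ | $\Omega(n^{1/(1+\gamma)})$ |

In finite dimension, fix $\lambda\le1/50$ and a small accuracy for the classifier. By Theorems 3.2 and 3.3(b), the least $k$ for which a deterministic class-wise algorithm can have $\eta_n\to0$ is $\Theta(d)$.

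Lemma 3.2 of [8] asserts $\eta_n\le1/(\lambda n)$ for cluster centers of arbitrary partitions. Its proof uses $(1-x)_+-(1-x')_+\le x'-x$, which fails at $x=2$, $x'=1$. The statement itself also fails. By Lemma 3.5 and (3.4), each class has an accurate partition whose size is independent of $n$ and $d$. A rule that selects such a partition contradicts the statement, by Theorem 3.2. This does not make approximate SVMs generalize poorly, since uniform convergence applies to all classifiers of bounded norm. Moreover, Theorem 3.3 restores the stability argument of [6, 8] for $\mathcal A_{\rm hash}$ with the loss $\ell_s$, conditionally on the seed.

The class-wise assumption in Theorem 3.2 cannot simply be dropped. A rule that sees both classes can first compute the exact SVM and its dual coefficients $a_i\in[0,1]$. It can then split each class into two soft clusters, with memberships $a_i$ and $1-a_i$. The reduced objective lies between the dual lower bound and $R$, and these agree at their common minimizer $\mathbf w^*$. Such a rule returns the exact SVM, but saves no work.

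The data in Theorem 3.1 lie on the unit sphere, so that theorem extends to other kernels there. Suppose $K(\mathbf x,\mathbf x')=\sum_ja_j\langle\mathbf x,\mathbf x'\rangle^j$ with $a_j\ge0$ and $a_1>0$, as for the Gaussian kernel. Projecting the representatives onto the linear block of the feature space gives the same bounds, with the radius 3 replaced by $3/\sqrt{a_1}$.

The closest work on stable data reduction is that of Yoshida and Ito [24], who construct randomized coresets of low average sensitivity. Their notion averages over the seed and over the deleted point, whereas uniform stability is a worst-case notion. Xu et al. [23] showed that stability conflicts with sparsity in the *features*, a different constraint from ours. Topological obstructions have been found for list-replicable learning [10] and for continuous canonicalization [13]. Using a Borsuk–Ulam theorem to make a continuously chosen object symmetric is an idea from [12]. The Fejér kernel argument comes from discrepancy theory [17], and the expansion of plane waves in hinges from [7]. We know of no earlier lower bound on the size of uniformly stable reductions for the SVM.

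Lemma 3.5 is related to the covariance loss problem of Boedihardjo et al. [3]. Jain et al. [15] proved the optimal bound $O(1/\sqrt{\log k})$ in the Frobenius norm, using a partition that depends on the distribution except in the Boolean case. Our $\Gamma^2$ is the operator norm of the lost covariance, whose trace is at most 1. Lemma 3.5 therefore recovers their bound with a partition that ignores the distribution. Random hyperplane hashing and (3.3) are classical [9], and approximation by spans of random features is studied in [2]. The cube in Theorem 3.4 is the usual hard example for conditional expectations. The private coordinates $\mathbf e'_i$ extend it to all stable reductions.

## 5 Conclusion

In high dimension, the stability of an accurate, deterministic, class-wise approximate SVM with representatives in the convex hull is limited by the number of representatives, whatever the number of data. A partition drawn before the data removes this limit, at a cost exponential in $1/\varepsilon^2$ that is necessary for such representatives. Two questions remain open. We do not know whether $\beta_n$ close to $1/k$ is attainable with worst-case accuracy when $k$ is much smaller than both $n$ and $d$. We also do not know whether a seeded reduction of bounded size can give an accurate classifier with $\eta_n=O(1/n)$ without smoothing the hinge loss.

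## Appendix: Standard Tools

- **Property I** (Borsuk–Ulam theorem for tori; see [14]). Let $\Psi_1,\dots,\Psi_J:(S^{2N+1})^m\to\mathbb C$ be continuous, with $J\le N$. Suppose $\Psi_l(\vartheta\mathbf u)=\vartheta^{a_l}\Psi_l(\mathbf u)$ for nonzero $a_l\in\mathbb Z^m$ and all $\vartheta\in\mathbb T^m$. Then the $\Psi_l$ have a common zero.

  Indeed, they form a section of a sum of complex line bundles over $(\mathbb{CP}^N)^m$. Up to sign, its Euler class is $\prod_l\sum_ja_{lj}x_j$ in the cohomology ring $\mathbb Z[x_1,\dots,x_m]/(x_1^{N+1},\dots,x_m^{N+1})$. This is a nonzero polynomial of degree at most $N$, so it is nonzero in the quotient. Hence every section vanishes somewhere.

- **Property II** [18]. Every open cover of a compact manifold of dimension $D$ has a finite open refinement in which each point lies in at most $D+1$ sets. There is a continuous partition of unity subordinate to this refinement.

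- **Property III** [5]. Let $X$ be a real or complex function of independent variables, and let $X^i$ be its value when the $i$-th variable is resampled. Then $\mathbb E|X-\mathbb EX|^2\le\frac12\sum_i\mathbb E|X-X^i|^2$. If $X$ is real and each of its $t$ variables can change it by at most $1/t$, then $X\le\mathbb EX+\sqrt{\ln(1/\delta)/(2t)}$ with probability at least $1-\delta$.

- **Property IV** [21]. For $A\subset\mathbb R^t$, let $\mathrm{Rad}(A)=\mathbb E\sup_{a\in A}\frac1t\sum_l\epsilon_la_l$, with independent uniform signs $\epsilon_l$. For a class of functions and $t$ i.i.d. points, the expected supremum of the deviation between mean and empirical mean, in either direction, is at most twice the expected Rad of the set of value vectors. Applying a 1-Lipschitz function to each coordinate does not increase Rad. For linear functionals of norm at most $B$ at points of a Hilbert unit ball, $\mathrm{Rad}\le B/\sqrt t$. For finite $A\subset[-1,1]^t$, $\mathrm{Rad}(A)\le\sqrt{2\ln|A|/t}$.

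## References

[1] M. Alishahi and J. M. Phillips. No dimensional sampling coresets for classification. In *ICML*, 2024.

[2] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

[3] M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 24, 2024.

[4] D. Boley and D. Cao. Training support vector machine using adaptive clustering. In *SIAMDM*, pages 126–137, 2004.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

[7] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Trans. on Information Theory*, 39(3), 1993.

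[8] D. Cao and D. Boley. A PAC bound for approximate support vector machines. In *SIAMDM*, 2007.

[9] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[10] Z. Chase, B. Chornomaz, S. Moran, and A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. In *STOC*, 2024.

[11] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

[12] V. L. Dol'nikov and R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geometric and Functional Analysis*, 21, 2011.

[13] N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

[14] E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8, 1988.

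[15] V. Jain, A. Sah, and M. Sawhney. Optimal minimization of the covariance loss. arXiv:2205.01773, 2022.

[16] T. Joachims. Training linear SVMs in linear time. In *KDD*, pages 217–226, 2006.

[17] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[18] J. R. Munkres. *Topology*. Prentice Hall, second edition, 2000.

[19] D. Pavlov, D. Chudova, and P. Smyth. Towards scalable support vector machines using squashing. In *KDD*, pages 295–299, 2000.

[20] J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods*, pages 185–208. MIT Press, 1999.

[21] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[22] M. Tukan, C. Baykal, D. Feldman, and D. Rus. On coresets for support vector machines. arXiv:2002.06469, 2020.

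[23] H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 34(1), 2012.

[24] Y. Yoshida and S. Ito. Average sensitivity of Euclidean $k$-clustering. In *NeurIPS*, 2022.

[25] H. Yu, J. Yang, and J. Han. Classifying large data sets using SVM with hierarchical clusters. In *KDD*, pages 306–315, 2003.
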